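# A Square-Root Law for the Memory Needed in Quickest Detection of Dynamic Events in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

An event spreads along the edges of a network of $L$ nodes, and an alarm is required once it has affected $\eta\le L/2$ of them. The worst-case average run length to false alarm must be at least $\gamma$. Zou, Veeravalli, Li and Towsley attain the first-order optimal delay by storing one statistic per node. We study how far this memory can be reduced, with the delay measured in the worst case over propagation patterns.

Suppose that the likelihood ratio is bounded above and away from zero, and that the network has a spanning tree in which a constant fraction of the nodes are leaves, as fully connected networks and square lattices do. Let $\log\gamma\ge L^2$ and $w=\log_2(L\log\gamma)$. For $s$ at least a constant multiple of $w$, the optimal delay with $s$ bits of memory is $(1+\eta/s^2)\log\gamma$, up to a factor $O(w^2)$. As $\eta\to\infty$, $O(\sqrt\eta\,w)$ bits suffice to come within any fixed factor greater than one of the unconstrained optimum. With $o(\sqrt\eta)$ bits, every algorithm loses an unbounded factor. For Gaussian mean shifts, the lower bound holds up to a factor $\eta^{o(1)}$.

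## 1 Introduction

Quickest change detection (QCD) concerns stopping rules that react promptly to a change in distribution and rarely stop before it. Zou, Veeravalli, Li and Towsley [1] introduced a network version in which an event affects a growing connected set of nodes, and only events that reach $\eta$ nodes are to be reported. Their S-CuSum and N-CuSum algorithms are first-order optimal. In the worst case over propagation patterns, their delay is $(1+o(1))\log\gamma/I$, where $I$ is the Kullback–Leibler (KL) divergence at one node. Both algorithms store and update $L$ statistics, and this linear cost is one of their main attractions.

We ask how much of that cost is necessary. When $\eta=1$, a detector can search for a suspicious node and then concentrate on it. When $\eta$ is large, $\eta-1$ nodes may remain affected indefinitely, and the detector must establish with high confidence that there is one more. It would seem that it must either remember the affected set or monitor about $\eta$ nodes at once. We show that neither is needed. On fully connected networks, lattices and many other networks, the relevant amount of memory is about $\sqrt\eta$ bits.

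### 1.1 Related Works

The closest work is [1], whose model and false alarm criterion we adopt. Its converse follows Lai [2] and does not restrict memory. Growing anomalies that also move are studied in [3], and computational aspects of QCD are surveyed in [4]. We know of no earlier lower bound on memory for the problem of [1].

Finite-memory testing goes back to Hellman and Cover [5]; see [6] for a survey. The closest lower bound is for Shamir's hide-and-seek problem [7], where finding one biased coordinate among $L$ with $s$ bits takes $\Omega(L/s)$ samples. Related trade-offs at constant error probability appear in [8, 9]. In our problem, hide-and-seek accounts for an additive search time $L/s$. It does not constrain the coefficient of $\log\gamma$, which is our main concern.

Several ingredients have precedents. A square-root trade-off between stored bits and queries occurs in online memory checking [10], although we use no reduction from that problem. The principle that a high-entropy string has unpredictable coordinates is developed in [11]. One step of our key lemma is a reverse hypercontractive inequality [12], a tool used for converses in [13]; we prove the version that we need. The uniformity over subsets in that lemma was suggested by norm bounds for random submatrices [14].

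### 1.2 Contributions

Throughout, $\eta\le L/2$, and $\gamma\ge L^5$ is sufficiently large.

Our main result is a universal lower bound. Suppose that the likelihood ratio is bounded and that the network has a spanning tree with $\Omega(L)$ leaves. Then every algorithm that keeps $s$ bits between time steps has worst-case delay

$$\Omega\left(\frac{\eta\log\gamma}{(s+\log\eta)^2}\right).$$

The algorithm may read all observations, randomize, consult a clock and do unlimited computation within each time step. The proof rests on an inequality showing that a short message is insensitive to every change of distribution inside a small random set of coordinates.

We also construct the Quota algorithm, which works on every network and for every $0<I<\infty$. It stores only the numbers of affected nodes in $K$ groups. When $\log\gamma\ge L$, it matches the lower bound, together with the classical bound $\Omega(\log\gamma)$, up to a factor $O(\log^2(L\log\gamma))$. When $\log\gamma\ge L^2$ and $K\approx\sqrt\eta$, its delay approaches $\log\gamma/I$, although it reads only $K$ observations per time step.

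Finally, we bound the additional delay needed to keep the probability of a false alarm by time $2\gamma$ below $\alpha$. Under the assumptions of the lower bound, the extra term is $(\eta/s)\log(1/\alpha)$, up to the same logarithmic factor. Thus the square-root saving disappears if $\alpha$ must be polynomially small in $\gamma$.

### 1.3 Paper Organization

Section 2 gives the model. Section 3 presents the Quota algorithm and its false alarm guarantee. Section 4 states the bounds on the delay, and Section 5 discusses their scope. The longer proofs are in the appendices.

## 2 Problem Formulation

Let $G$ be a connected graph on $V=\{1,\dots,L\}$, and let $\boldsymbol\nu\in\{1,2,\dots,\infty\}^L$ be a deterministic, unknown vector of change-points. The observations $X_i[k]$ are independent, with density $f_0$ for $k<\nu_i$ and $f_1$ for $k\ge\nu_i$. We consider only those $\boldsymbol\nu$ for which the affected set $\{i:\nu_i\le k\}$ is empty or connected at every time $k$. We assume that

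$$0<I:=\int f_1\log\frac{f_1}{f_0}<\infty .$$

Let $\nu_{(\eta)}$ be the $\eta$-th smallest change-point. The worst-case average run length (WARL) and the worst-case average detection delay (WADD) of a stopping rule $\tau$ are

$$\mathrm{WARL}(\tau)=\inf_{\boldsymbol\nu:\,\nu_{(\eta)}=\infty}\mathbb E_{\boldsymbol\nu}[\tau],\qquad 
J(\tau)=\sup_{\boldsymbol\nu:\,\nu_{(\eta)}<\infty}\mathbb E_{\boldsymbol\nu}[\tau-\nu_{(\eta)}\mid\tau\ge\nu_{(\eta)}].$$

Conditioning events of probability zero are omitted. The quantity $J$ is the delay $J_{\boldsymbol D}$ of [1], maximized over the propagation pattern $\boldsymbol D$.

The basic constraint is $\mathrm{WARL}(\tau)\ge\gamma$. We also consider the constraint

$$\mathbb P_{\boldsymbol\nu}(\tau\le2\gamma)\le\alpha\quad\text{whenever }\nu_{(\eta)}=\infty, \tag{1}$$

which implies the basic one if $\alpha\le1/2$.

**Definition 1.** For $s\ge1$, an *$s$-bit rule* has at most $2^s$ states, including a fixed initial state and an absorbing alarm state. Its state $S[k]$ is drawn from a distribution that may depend arbitrarily on $k$, $S[k-1]$ and $(X_1[k],\dots,X_L[k])$. The rule stops on entering the alarm state.

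Fresh randomness is free in this definition, but random bits that are reused must be stored.

**Definition 2.** For $\beta\in(0,1]$, the network is *$\beta$-leafy* if it has a spanning tree with at least $\beta L$ leaves.

Fully connected networks are $1/2$-leafy. Square lattices with side at least three are $1/4$-leafy: take the top row and the even-numbered columns, and attach the other nodes as leaves. Every connected graph of minimum degree at least three has a spanning tree with at least $L/4+2$ leaves [15], and so is $1/4$-leafy.

We say that the likelihood ratio is *bounded* if, for some constant $\Lambda$,

$$\Lambda^{-1}\le f_1/f_0\le\Lambda. \tag{2}$$

This holds for any two distributions with the same finite support.

**Notation**

We always assume that $1\le\eta\le L/2$ and $\gamma\ge\max\{L^5,\gamma_0\}$, where $\gamma_0$ is a large constant depending only on $f_0,f_1$. We write $w=\log_2(L\log\gamma)$. The positive constants $c,C$ may change from line to line. They depend only on $f_0,f_1,\beta$ and the parameter $\epsilon$ introduced below. Logarithms without a subscript are natural, and $\triangle$ denotes symmetric difference.

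## 3 Detection with Limited Memory

In this section, neither (2) nor leafiness is assumed.

### 3.1 The Quota Algorithm

Fix $\epsilon\in(0,1/2]$, $\alpha\in[1/\gamma,1/2]$ and an integer $K\in[1,L]$. Put

$$r=\lceil\eta/K\rceil,\qquad\kappa=\lceil(r+1)/K\rceil .$$

**Probes.** KL divergence is the supremum of its values over finite partitions. We can therefore fix a finite quantizer whose output has divergence greater than $(1-\epsilon)I$.

Divide time into *slots* of $\ell$ steps. A node is *positive* in a slot if the log-likelihood ratio of its $\ell$ quantized samples is at least $b=(1-\epsilon)I\ell$, and is *negative* otherwise. To *probe* a node is to compute this outcome. An *error* occurs if a node is positive although unaffected throughout the slot, or negative although affected throughout the slot.

The first kind of error has probability at most $e^{-b}$ by Markov's inequality. The second has probability at most $e^{-c\ell}$ by Hoeffding's inequality. Choose $\ell=\lceil Cw\rceil$ so that $b\ge1$ and both bounds are at most

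$$\rho=\frac{\epsilon}{20L^2\log\gamma}.$$

Set

$$R_1=\left\lceil\frac{\log(2\gamma L)}{b}\right\rceil,\qquad R_2=\left\lceil\frac{\log(4\eta/\alpha)}{b}\right\rceil .$$

A *sweep* of an interval of node labels probes its nodes in increasing order, $K$ per slot.

**Certification.** The subroutine $\mathrm{Certify}(V',t,R)$ tries to certify $t$ distinct nodes of an interval $V'$. It sweeps $V'$ and puts the positive nodes in a queue. Let $t'$ be the minimum of $K$ and the number of nodes still to be certified. Whenever the queue holds at least $t'$ nodes, the sweep is paused, and a batch of $t'$ of them is probed in each of the next $R$ slots.

If one of these probes is negative, the subroutine fails immediately. Otherwise, the batch is certified and leaves the queue. The subroutine succeeds once $t$ nodes are certified. It also fails if the sweep has ended and the next batch cannot be formed.

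**Quotas.** The algorithm stores a partition of $V$ into at most $K$ intervals $V_j$. Each has an integer quota $q_j\in[0,r]$, and $\sum_jq_j\le\eta-1$. Initially there is one interval, with quota zero.

**Algorithm 1 (Quota).**

1. Sweep $V$, and record the first interval $V_j$ that has more than $q_j$ positive nodes. If there is none, repeat this step.
2. Run $\mathrm{Certify}(V_j,q_j+1,R_1)$. If it fails, go to Step 1.
3. Run $\mathrm{Certify}(V,\eta,R_2)$. If it succeeds, raise the alarm.
4. Sweep $V$ and count the positive nodes, ignoring any after the first $\eta-1$. End an interval at every $r$-th counted node, and let the last interval contain the remaining labels. Set each quota to the number of counted nodes in its interval. Go to Step 1.

Step 4 creates at most $\lfloor(\eta-1)/r\rfloor+1\le K$ intervals. We denote the stopping time by $\hat\tau$.

### 3.2 Lower Bound on the WARL

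**Theorem 1.** *The Quota algorithm is a $CKw$-bit rule and reads at most $K$ observations per time step. It satisfies (1), and hence $\mathrm{WARL}(\hat\tau)\ge\gamma$.*

*Proof.* The state consists of at most $K$ endpoints and quotas, fewer than $2K$ queued labels, the quantizer cell counts of at most $K$ probes, and a bounded number of counters. Each item takes $O(w)$ bits.

Suppose that $\nu_{(\eta)}=\infty$. Let $Z$ be the number of successes of Step 2 by time $2\gamma$. Each success after the first ends a *period* that began at the start of the preceding Step 4. These periods are disjoint, and each is of at least one of the following types.

- *Some node becomes affected during the period.* There are at most $\eta-1$ such periods.
- *An error occurs among the probes of its Step 4.* Given the past, each execution of Step 4 contains an error with probability at most $L\rho\le1/2$. The expected number of such periods is therefore at most $\mathbb E[Z]/2$.
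- *Neither of these happens.* Then the quotas are the true counts throughout the period. Step 2 has thus certified an unaffected node, which was positive in $R_1$ consecutive slots. Summing over nodes and starting slots, the expected number of such periods is at most $2\gamma Le^{-bR_1}\le1$.

Since $Z$ is bounded, the inequality $\mathbb E[Z]\le\eta+1+\mathbb E[Z]/2$ gives $\mathbb E[Z]\le4\eta$.

Step 3 can succeed only by certifying a node that is never affected. The first batch containing such a node is selected before its $R_2$ slots are observed. Given the past, each execution of Step 3 therefore succeeds with probability at most $e^{-bR_2}$. Hence

$$\mathbb P_{\boldsymbol\nu}(\hat\tau\le2\gamma)\le4\eta e^{-bR_2}\le\alpha.\qquad\square$$

## 4 Delay Analysis

### 4.1 Example: $L=2\eta$

We first give an informal explanation of the square root. Suppose that $\eta-1$ nodes of a fully connected network have long been affected, and that one more is added. With $K$ stored counts, the new node can be traced to a group containing about $\eta/K$ affected nodes. Verifying this group $K$ nodes at a time takes about $\eta/K^2$ batches, each of duration $\log\gamma/I$.

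For the converse, $s$ stored bits leave much uncertainty about a random set $U$ of $2s$ nodes. The new node can then be explained as an old one, provided that the status of some nodes in $U$ is changed as well. The detector does not know $U$. We show that it therefore gathers evidence against this explanation at rate only $O(s^2/\eta)$, and it needs about $\log\gamma$ nats before it may stop.

### 4.2 Universal Lower Bound on the WADD

**Theorem 2.** *Suppose that (2) holds and that $G$ is $\beta$-leafy. Let $\tau$ be an $s$-bit rule with $\mathrm{WARL}(\tau)\ge\gamma$. Then*

$$J(\tau)\ge c\left(1+\frac{\eta}{(s+\log_2\eta)^2}\right)\log\gamma. \tag{3}$$

*If $G$ is fully connected, then also*

$$J(\tau)\ge cL/s. \tag{4}$$

*If $\tau$ satisfies (1) with $\alpha\in[1/\gamma,1/16]$, then also*

$$J(\tau)\ge c\,(\eta/s)\log(1/\alpha). \tag{5}$$

*Proof.* See Appendix B. □

The main assertion is (3). The bounds (4) and (5) are of the hide-and-seek type [7], and complete the trade-off.

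The Gaussian model used in the simulations of [1] violates (2). The following extension covers it.

**Proposition 1.** *Let $f_0,f_1$ be Gaussian with equal variances and different means. Then Theorem 2 holds without (2), with $\eta$ in the numerators of (3) and (5) replaced by $\eta e^{-C\sqrt{\log\eta}}$, and with $L$ in (4) replaced by $Le^{-C\sqrt{\log L}}$.*

*Proof.* See Appendix D. □

### 4.3 Upper Bound on the WADD

**Theorem 3.** *On every connected network, and without assuming (2),*

$$J(\hat\tau)\le\frac{(2\kappa-1)\log\gamma}{(1-\epsilon)^2I}+C\left(r\log\frac1\alpha+\frac{Lw}{K}\right). \tag{6}$$

*Proof.* See Appendix C. □

### 4.4 Near-Optimality of the Quota Algorithm

Let $J^*(s)$ be the infimum of $J(\tau)$ over $s$-bit rules with $\mathrm{WARL}(\tau)\ge\gamma$. Define

$$\Psi(s)=\left(1+\frac{\eta}{s^2}\right)\log\gamma+\frac Ls .$$

**Theorem 4** (Memory–Delay Trade-off). *Suppose that (2) holds and that $s\ge Cw$. Suppose either that $G$ is fully connected, or that $G$ is $\beta$-leafy and $\log\gamma\ge L$. Then*

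$$c\,\Psi(s)\le J^*(s)\le Cw^2\,\Psi(s).$$

*Under constraint (1) with $\alpha\in[1/\gamma,1/16]$, the same holds with $(\eta/s)\log(1/\alpha)$ added to $\Psi(s)$.*

*Proof.* The lower bounds follow from Theorem 2, since $s\ge\log_2\eta$, and since $L/s\le\log\gamma$ in the second case. For the upper bounds, apply Theorems 1 and 3 with $\epsilon=1/2$ and $K=\min\{L,\lfloor s/(Cw)\rfloor\}$, taking $\alpha=1/2$ for the basic constraint. Then use $\kappa\le\eta/K^2+3$, $r\le\eta/K+1$ and $\log(1/\alpha)\le\log\gamma$. □

Without a memory constraint, $J(\tau)\ge(1-o(1))\log\gamma/I$ uniformly in $G$ and $\eta$. Indeed, fixing $\eta-1$ affected nodes and one neighbor reduces the problem to a single stream with auxiliary randomness, to which [1, Theorem 2] applies with $L=\eta=1$. The next result shows how much memory is needed to approach this value.

**Corollary 1** (Square-Root Law). *Suppose that (2) holds. Consider $\beta$-leafy networks with $\beta$ fixed, $\eta\to\infty$, $\eta\le L/2$ and $\log\gamma\ge L^2$.*

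1. *If $s=o(\sqrt\eta)$, then $J^*(s)/\log\gamma\to\infty$.*
2. *For every $\delta>0$ there is $C_\delta$ such that, if $s\ge C_\delta\sqrt\eta\,w$, then eventually $J^*(s)\le(1+\delta)\log\gamma/I$.*

*For Gaussian mean shifts, the second statement is unchanged, and the first holds if $s\le\eta^{1/2-\delta}$ for a fixed $\delta>0$.*

*Proof.* The first statement follows from (3), or from Proposition 1 in the Gaussian case. For the second, take $K=\lceil\sqrt\eta\rceil+1$, $\alpha=1/2$ and $\epsilon$ small. Then $r+1\le K$, so $\kappa=1$. The last term of (6) is $O(Lw)=o(\log\gamma)$. □

## 5 Discussion

The first-order delay in [1] does not depend on the topology, but the memory requirement does, so some assumption on $G$ is needed in Theorem 2. On a path, one can sweep with $K=1$ to find the leftmost and rightmost positive nodes. If they span at least $\eta$ nodes, probe both for $R_1$ slots. Restart at the first negative outcome, and raise the alarm if there is none.

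When $\nu_{(\eta)}=\infty$, one of these two nodes is never affected, so (1) holds with $\alpha=2\gamma e^{-bR_1}\le1/2$. After $\nu_{(\eta)}$, any $2L+R_1+1$ consecutive error-free slots force an alarm. As in Appendix C, $O(w)$ bits then give a delay of at most $\log\gamma/((1-\epsilon)^2I)+O(Lw)$, whatever the value of $\eta$.

Three questions remain open. There is a gap of $w^2$ in Theorem 4, and a further subpolynomial gap in the Gaussian case. We have not determined the trade-off for general networks whose spanning trees all have few leaves. Finally, our results concern the worst propagation pattern. S-CuSum becomes faster when many additional nodes are affected, and we do not claim that the Quota algorithm does so.

## A Two Useful Lemmas

A *$p$-random subset* contains each element independently with probability $p$.

**Lemma 1.** *Let $F$ be a set of size $N$. For $i\in F$, let $\mu_i,\mu_i'$ be probability measures with $\Lambda^{-1}\le d\mu_i'/d\mu_i\le\Lambda$. Let $M$ be a randomized function of independent variables $(Y_i)_{i\in F}$, taking at most $2^s$ values. Let $Q_\Gamma$ be the law of $M$ when $Y_i\sim\mu_i'$ for $i\in\Gamma$ and $Y_i\sim\mu_i$ otherwise. If $U$ is a $p$-random subset of $F$, with $0<p\le1$, then*

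$$\mathbb E\max_{\Gamma\subseteq U}\mathrm{KL}(Q_\emptyset\|Q_\Gamma)\le4\Lambda^4(ps+p^2N). \tag{7}$$

*Proof.* The left side is at most $pN\log\Lambda$, which proves (7) if $p>1/(2\Lambda^3)$. Assume from now on that $\lambda:=2\Lambda^3p\le1$.

Put $g_i=d\mu_i'/d\mu_i-1$. For $\theta\in[-p,1]^F$, define

$$\mu^\theta=\bigotimes_{i\in F}(1+\theta_ig_i)\mu_i .$$

Each factor is a probability measure, and $1+\theta_ig_i\ge1/(2\Lambda)$. Let $Q^\theta$ be the law of $M$ under $\mu^\theta$, and let $\Phi(\theta)=\mathrm{KL}(Q^0\|Q^\theta)$. The law $Q^\theta$ is affine in each coordinate of $\theta$, so $\Phi$ is convex in each coordinate separately.

Let $\xi_i=\mathbb 1\{i\in U\}$ and $\vartheta_i=\xi_i-p$.

*Step 1: replacing the choice of $\Gamma$ by a small shift.* We claim that

$$\mathbb E\max_{\theta\in\prod_i\{0,\xi_i\}}\Phi(\theta)\le\mathbb E\max_{\theta\in\prod_i\{\xi_i-p,\xi_i\}}\Phi(\theta). \tag{8}$$

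The left side of (8) is the left side of (7).

We replace the sets $\{0,\xi_i\}$ by $\{\xi_i-p,\xi_i\}$ one at a time. To treat coordinate $i$, condition on the other $\xi_j$. Let $\psi(x)$ be the maximum of $\Phi$ over the current sets of the other coordinates when $\theta_i=x$. The function $\psi$ is convex and does not depend on $\xi_i$. By Jensen's inequality, $\psi(0)\le\mathbb E\psi(\xi_i-p)$. Therefore

$$\begin{aligned}
\mathbb E\max\{\psi(0),\psi(\xi_i)\}
&=(1-p)\psi(0)+p\max\{\psi(0),\psi(1)\}\\
&=\max\{\psi(0),\mathbb E\psi(\xi_i)\}\\
&\le\mathbb E\max\{\psi(\xi_i-p),\psi(\xi_i)\}.
\end{aligned}$$

This proves (8).

*Step 2: removing the shift.* For mutually absolutely continuous laws on a finite set, the variational formula for KL divergence gives

$$\mathbb E_P\log(Q/R)\le\mathrm{KL}(P\|Q)+\log\mathbb E_Q[Q/R].$$

Hence

$$\mathrm{KL}(P\|R)\le2\,\mathrm{KL}(P\|Q)+\log\bigl(1+\chi^2(Q\|R)\bigr).$$

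Apply this to $Q^0,Q^\vartheta,Q^\theta$, where $\theta_i-\vartheta_i\in\{0,p\}$. By data processing and independence,

$$\log\bigl(1+\chi^2(Q^\vartheta\|Q^\theta)\bigr)\le\sum_{i\in F}\int\frac{p^2g_i^2}{1+\theta_ig_i}\,d\mu_i\le2\Lambda^3p^2N .$$

The right side of (8) is thus at most

$$2\,\mathbb E\Phi(\vartheta)+2\Lambda^3p^2N. \tag{9}$$

*Step 3: a reverse hypercontractive inequality.* Let $q=1/(1+\lambda)$, and write $\|f\|_q=(\int f^q\,d\mu^0)^{1/q}$. We claim that every bounded $f\ge0$ satisfies

$$\mathbb E\log\int f\,d\mu^\vartheta\ge\log\|f\|_q. \tag{10}$$

By a limiting argument, we may assume that $f$ is bounded away from zero.

First let $N=1$, drop the index, and normalize so that $\int f\,d\mu=1$. Put $y=\int fg\,d\mu$ and $v=1-(\int\sqrt f\,d\mu)^2$. The function $g$ has mean zero and oscillation at most $\Lambda$. The total variation distance between $f\mu$ and $\mu$ is at most $\sqrt v$. Thus $y^2\le\Lambda^2v$.

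We have $\log(1+x)\ge x-x^2/(1+x)$, $\mathbb E\vartheta=0$, $\mathbb E\vartheta^2\le p$ and $1+\vartheta y\ge1/(2\Lambda)$. Consequently,

$$\mathbb E\log\int f\,d\mu^\vartheta=\mathbb E\log(1+\vartheta y)\ge-2\Lambda py^2\ge-\lambda v .$$

Since $1/q=(1-\lambda)+2\lambda$, Hölder's inequality gives

$$\|f\|_q\le\|f\|_1^{1-\lambda}\|f\|_{1/2}^{\lambda}=(1-v)^\lambda\le e^{-\lambda v}.$$

This proves (10) for $N=1$.

For the induction step, write $\vartheta=(\vartheta_1,\vartheta')$ and $u_{\vartheta'}(y_1)=\log\int f(y_1,\cdot)\,d\mu^{\vartheta'}$. Then

$$\mathbb E\log\int f\,d\mu^\vartheta\ge\frac1q\,\mathbb E\log\int e^{qu_{\vartheta'}}d\mu_1\ge\frac1q\log\int e^{q\,\mathbb Eu_{\vartheta'}}d\mu_1\ge\log\|f\|_q .$$

The three inequalities use the case $N=1$, the convexity of $u\mapsto\log\int e^u\,d\mu_1$, and the induction hypothesis, in that order.

*Step 4: conclusion.* Apply (10) to $f(y)=\mathbb P(M=m\mid Y=y)$. Since $f^q\ge f$, we obtain $\mathbb E\log Q^\vartheta(m)\ge(1+\lambda)\log Q^0(m)$. Therefore

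$$\mathbb E\Phi(\vartheta)\le\lambda\sum_mQ^0(m)\log\frac1{Q^0(m)}\le\lambda s .$$

Substituting this in (9) proves (7). □

Now fix an $s$-bit rule, a time $\nu$ and a window length $T$. Fix also a set $F$ of $N\ge2$ nodes, and the status of every node outside $F$. For $B\subseteq F$, let $Q_m^B$ be the law of $(S[\nu],\dots,S[\nu+T-1])$ when $S[\nu-1]=m$ and the affected part of $F$ is $B$ throughout the window.

**Lemma 2.** *Suppose that (2) holds. For every $m$ and $B$, and for a $p$-random subset $U$ of $F$,*

$$\mathbb E\max_{\Gamma\subseteq U}\mathrm{KL}(Q_m^B\|Q_m^{B\triangle\Gamma})\le4\Lambda^4T(ps+p^2N). \tag{11}$$

*Moreover,*

$$\frac1N\sum_{i\in F}\mathrm{KL}(Q_m^B\|Q_m^{B\triangle\{i\}})\le\frac{22\Lambda^4Ts}{N}. \tag{12}$$

*Proof.* Under each of these laws, the states form a Markov chain. By the chain rule, the divergence is a sum of $T$ one-step divergences, each averaged over the previous state under $Q_m^B$. This averaging does not depend on $U$ or $\Gamma$.

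Move the maximum inside the sum and the averages. Then apply Lemma 1 to each step, treating the observations outside $F$ as randomization. This gives (11). For (12), take $p=1/N$, so that $\mathbb P(U=\{i\})\ge1/(eN)$ for every $i$. □

## B Proof of Theorem 2

We may assume that $J=J(\tau)$ is finite. Let $T=\lfloor64J\rfloor+1$. By Markov's inequality,

$$\mathbb P_{\boldsymbol\nu}(\tau\ge\nu_{(\eta)}+T\mid\tau\ge\nu_{(\eta)})\le1/64. \tag{13}$$

All the claimed bounds are $O(L\log\gamma)$, and $\gamma^{1/4}\ge L\log\gamma/20$. We may therefore assume that $T\le\gamma^{1/4}$.

We repeatedly use the following consequence of data processing:

$$P(E)\ge\tfrac12\ \text{ and }\ Q(E)\le x\quad\Longrightarrow\quad\mathrm{KL}(P\|Q)\ge\tfrac12\log\tfrac1x-\log2. \tag{14}$$

*Step 1: a window in which false alarms are rare for most affected sets.* Let $A$ be a connected set of $\eta-1$ nodes, empty if $\eta=1$. Let $\mathbb P_A$ be the law under which exactly these nodes are affected, starting at time 1. Whenever the conditioning is defined, put

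$$h_A(k)=\mathbb P_A(\tau<k+T\mid\tau\ge k).$$

Compare $\mathbb P_A$ with the law under which one neighbor of $A$ (any node, if $A$ is empty) is added at time $k$. Given $\tau\ge k$, the state $S[k-1]$ has the same distribution under both laws, and the next $T$ observation vectors have divergence $TI$. By (13) and (14),

$$h_A(k)\ge e^{-2TI}/4. \tag{15}$$

Given survival up to any time, the mean remaining run length under $\mathbb P_A$ is therefore at most $4Te^{2TI}$. With $u=\lfloor\gamma/(2T)\rfloor$, we obtain

$$\gamma\le\mathbb E_A[\tau]\le\gamma/2+4Te^{2TI}\,\mathbb P_A(\tau>uT).$$

Since $\gamma\ge8T$, it follows that

$$\prod_{t=0}^{u-1}\bigl(1-h_A(1+tT)\bigr)=\mathbb P_A(\tau>uT)\ge e^{-2TI}.$$

Thus $\sum_{t<u}h_A(1+tT)\le2TI$ for every $A$, and $u\ge\gamma/(4T)$. For any probability distribution on such sets $A$, there is consequently a single time $\nu$ with

$$\mathbb E\,h_A(\nu)\le8IT^2/\gamma\le\gamma^{-1/3}. \tag{16}$$

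Together, (15) and (16) give $T\ge c\log\gamma$. In particular $T\ge2$, so $J\ge T/128$. It suffices to prove the remaining bounds for $T$.

*Step 2: many connected sets.* Let $n=\lfloor\beta\eta/8\rfloor$. If $n=0$, then $\eta$ is bounded, and (3) and (5) follow from Step 1. Assume that $n\ge1$, so that $n\ge\beta\eta/16$.

Take a spanning tree with at least $\beta L$ leaves. Its cyclic depth-first tour has $2(L-1)$ positions and visits each leaf once. By averaging, some $\lceil\eta/2\rceil$ consecutive positions contain at least $\beta\eta/4\ge2n$ leaves. Let $F$ consist of $N=2n$ of these leaves.

The other nodes visited in this stretch form a connected set of size at most $\eta-1-n$, and every node of $F$ has a neighbor in it. The graph $G-F$ is connected and has at least $\eta$ nodes. We can therefore enlarge this set to a connected set $V_0$, disjoint from $F$, with $|V_0|=\eta-1-n$.

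For every $B\subseteq F$, the set $V_0\cup B$ is connected. It has $\eta-1$ nodes if $|B|=n$, and $\eta$ nodes if $|B|=n+1$. In Steps 3–5, the nodes of $V_0$ are affected from time 1, and the nodes outside $V_0\cup F$ are never affected.

*Step 3: a second explanation of the stored state.* Let $\sigma=s+\log_2\eta$. If $\sigma>n$, then (3) follows from Step 1. Otherwise, put $p=\sigma/n$.

Let $A$ be a uniformly random $n$-subset of $F$, and choose $\nu$ as in (16) for the random set $V_0\cup A$. Given $A$, draw $m$ from the law of $S[\nu-1]$ under $\mathbb P_{V_0\cup A}(\cdot\mid\tau\ge\nu)$. Let $\varphi_m(B)$ be the probability of an alarm under $Q_m^B$. Then

$$\mathbb E\,\varphi_m(A)\le\gamma^{-1/3}. \tag{17}$$

Write $A_j=\mathbb 1\{j\in A\}$, and measure entropy $H$ in bits. Since $\binom Nn\ge2^N/(N+1)$ and $N+1\le\eta$, we have $H(A\mid m)\ge N-\sigma$. For every fixed $E\subseteq F$, the chain rule gives $H(A\cap E\mid m,A\setminus E)\ge|E|-\sigma$. By subadditivity,

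$$\sum_{j\in E}\bigl(1-H(A_j\mid m,A\setminus E)\bigr)\le\sigma. \tag{18}$$

Let $U$ be a $p$-random subset of $F$, and let $j$ be uniform in $F$, with $U$, $j$ and $(A,m)$ independent. Put

$$\mathcal O=\bigl(m,\ U,\ j,\ A\setminus(U\cup\{j\})\bigr).$$

A $p$-random set conditioned to contain a given element $i$ has the law of $U\cup\{i\}$. Averaging (18) over a $p$-random $E$ therefore gives $pN(1-H(A_j\mid\mathcal O))\le\sigma$. Thus $H(A_j\mid\mathcal O)\ge1/2$.

Let $A'$ be a conditionally independent copy of $A$ given $\mathcal O$. Then $(A',m)$ has the same law as $(A,m)$, and $A'$ agrees with $A$ outside $U\cup\{j\}$. Let $\pi=\mathbb P(j\in A\mid\mathcal O)$. The binary entropy of $\pi$ is at most $2\sqrt{\pi(1-\pi)}$. By Jensen's inequality,

$$\mathbb P(j\notin A,\ j\in A')=\mathbb E[\pi(1-\pi)]\ge1/16. \tag{19}$$

*Step 4: proof of (3).* Put $B=A\cup\{j\}$. Each of the following events has probability at most $1/64$.

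- The event that $j\notin A$ and $\varphi_m(B)<1/2$. Given $A$ and $j\notin A$, (13) bounds the mean of $1-\varphi_m(B)$ by $1/64$. Now use Markov's inequality and $\mathbb P(j\notin A)=1/2$.
- The event that $\varphi_m(A')>64\gamma^{-1/3}$. This follows from (17) and Markov's inequality.
- The event that $\max_{\Gamma\subseteq U}\mathrm{KL}(Q_m^B\|Q_m^{B\triangle\Gamma})>768\Lambda^4T\sigma^2/n$. This follows from (11), because $U$ is independent of $(m,B)$ and $ps+p^2N\le3\sigma^2/n$.

Since $3/64<1/16$, some realization belongs to the event in (19) and to none of these three events. For this realization, $B\triangle A'\subseteq U$. Applying (14) to the alarm event gives

$$\frac{768\Lambda^4T\sigma^2}{n}\ge\mathrm{KL}(Q_m^B\|Q_m^{A'})\ge\frac12\log\frac{\gamma^{1/3}}{64}-\log2\ge\frac17\log\gamma .$$

Together with Step 1 and $n\ge\beta\eta/16$, this proves (3).

*Step 5: proof of (5).* Take $B\subseteq F$ with $|B|=n+1$. If $V_0\cup B$ is affected from time 1, then (13) shows that $\tau\le T$ with probability at least $1/2$. If any one node of $B$ is left unaffected, this probability is at most $\alpha$ by (1).

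Apply (12) from the initial state, with $\nu=1$ and with $B$ in place of $F$. By (14) and $\alpha\le1/16$,

$$\frac{22\Lambda^4Ts}{n+1}\ge\frac12\log\frac1\alpha-\log2\ge\frac14\log\frac1\alpha .$$

*Step 6: proof of (4).* Let $G$ be fully connected. Fix any set $A$ of $\eta-1$ nodes, and choose $\nu$ with $h_A(\nu)\le\gamma^{-1/3}$. Apply (12) with $F=V\setminus A$ and $B=\emptyset$, and average over the law of $S[\nu-1]$ given $\tau\ge\nu$.

By (13), adding any node of $F$ at time $\nu$ raises the conditional probability of an alarm in the window to at least $63/64$. By Pinsker's inequality, each averaged divergence is at least $1/2$. Since $|F|>L/2$, we obtain $T\ge cL/s$. □

## C Proof of Theorem 3

Define

$$W=7\lceil L/K\rceil+(2\kappa-1)R_1+2rR_2+1 .$$

Consider $W$ consecutive slots that begin at or after $\nu_{(\eta)}$, and suppose that no error occurs at any node in these slots. We show that the algorithm stops within them, whatever its state at their beginning.

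Within these slots, $\eta$ fixed nodes are always positive. In addition, a node that is positive in one slot is affected by the end of that slot, and so is positive in all later ones. Two consequences follow.

First, an execution of Step 3 that begins within these slots cannot fail.

Second, a cycle that begins with Step 1 within these slots leads to an alarm. Since the quotas sum to at most $\eta-1$, Step 1 finds an interval that exceeds its quota. The positive nodes found there remain positive, so Step 2 succeeds. Such a cycle uses at most three sweeps and $\kappa R_1+rR_2$ further slots.

It remains to account for the cycle already in progress, which uses at most four sweeps. There are three cases in which it also probes batches.

- Its Step 2 succeeds within these slots. Then this cycle leads to an alarm, using at most $\kappa R_1+rR_2$ slots for batches.
- Its Step 2 fails within these slots. Once a batch passes one of these slots, it passes all its remaining ones. The failure therefore comes after at most $(\kappa-1)R_1+1$ slots spent on batches.
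- It is already in Step 3. Then it spends at most $rR_2$ slots on batches.

In every case, the total number of slots before the alarm is at most $W$.

We have $r\le L/2$, $\kappa\le L$ and $R_1,R_2\le3\log\gamma$, so $W\le20L\log\gamma$. The probability of an error in a given stretch of $W$ slots is thus at most $WL\rho\le\epsilon$, independently of earlier observations. Considering successive stretches gives

$$J(\hat\tau)\le\ell+\frac{W\ell}{1-\epsilon}.$$

Finally,

$$R_1\ell\le\frac{\log\gamma}{(1-\epsilon)I}+Cw,\qquad R_2\ell\le C\Bigl(\log\frac1\alpha+w\Bigr),\qquad\kappa\le r+1\le\frac{3L}K .$$

Substituting these bounds gives (6). □

## D Proof of Proposition 1

Appendix B uses (2) only through Lemmas 1 and 2. There $2\le N\le\eta$ for (3) and (5), and $2\le N\le L$ for (4). It therefore suffices to prove (7) with $e^{C\sqrt{\log N}}$ in place of $4\Lambda^4$, when each $\mu_i$ is one of $f_0,f_1$ and $\mu_i'$ is the other.

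Let $z=\log(f_1/f_0)$, which is Gaussian under both laws, and let $\delta=N^{-2}$. Choose $a\le C\sqrt{\log N}$ so that $E=\{|z|\le a\}$ has probability at least $1-\delta$ under both laws. For $j\in\{0,1\}$, let $\tilde f_j$ be $f_j$ conditioned on $E$, and define $t_j$ by

$$f_j=(1-2\delta)\tilde f_j+2\delta t_j .$$

The pair $\tilde f_0,\tilde f_1$ satisfies (2) with $\Lambda=2e^a$. The function $t_j$ is a density with $f_j/2\le t_j\le f_j/(2\delta)$. Hence $\log(t_j/t_{1-j})\le\log(1/\delta)+|z|$. By the Cauchy–Schwarz inequality,

$$2\delta\,\mathrm{KL}(t_j\|t_{1-j})\le2\delta\log\frac1\delta+\Bigl(2\delta\int z^2f_j\Bigr)^{1/2}\le\frac CN .$$

Generate each $Y_i$ from this mixture. Along with $M$, reveal which coordinates were drawn from the second component, and their values. This can only increase the divergence.

For $\Gamma\subseteq U$, the revealed variables contribute at most $C|U|/N$, which has expectation $Cp$. Given these variables, Lemma 1 applies to the remaining coordinates with $\Lambda=2e^a$. In the chain rule, the conditional divergence is averaged under the law with $\Gamma=\emptyset$, so the maximum over $\Gamma$ can be moved inside that average. Therefore

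$$\mathbb E\max_{\Gamma\subseteq U}\mathrm{KL}(Q_\emptyset\|Q_\Gamma)\le Cp+64e^{4a}(ps+p^2N)\le e^{C\sqrt{\log N}}(ps+p^2N).\qquad\square$$
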